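# Alignment without feedback: Fixed random targets bring deep tanh networks to an explicit angle with backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct random target projection (DRTP) trains hidden layers with fixed random projections of the labels. Frenkel, Lefebvre and Bol proved that its learning signals lie within 90° of those of backpropagation (BP) for linear hidden layers, zero initial weights and a single training example. In this work, we remove all three restrictions in the long-time regime. We treat online DRTP in tanh networks of any depth, from any initialization, on multi-class training sets of any size that satisfy a geometric condition. We prove that every hidden layer converges to a binary code of the class, that the loss decays as $1/t$, and that the angle between the DRTP and BP loss gradients has a limit below 90° for every example and every hidden layer. The limit is explicit and does not depend on the inputs, the initialization or the learning rate. For wide softmax networks with $C$ classes and random $\pm1$ projections, its cosine approaches $\sqrt{1-1/C}$. We also prove a partial converse for the condition on the data.

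## 1. Introduction

Feedback alignment (FA) [1] and direct feedback alignment (DFA) [2] replace the backward weights of BP with fixed random ones. DRTP, due to Frenkel, Lefebvre and Bol [3], also replaces the output error with the one-hot target. Its hidden layers therefore never learn whether the prediction was right, and it is not evident that their updates have anything to do with the gradient of the loss.

The main theorem of [3], which builds on [1], gives a first answer. If linear hidden layers start from zero and are trained repeatedly on one example, then all weight matrices have rank at most one and the DRTP and BP signals are within 90° of each other. This leaves two issues open.

First, one example involves no competition between classes. The closest subsequent work is that of Refinetti et al. [4], who give the form of the DFA and DRTP weights for zero-initialized deep *linear* networks on general data. They derive gradient alignment under the additional condition that certain data-dependent matrices are proportional to the identity. For deep nonlinear networks, their evidence is experimental.

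Second, the experiments of [3] rely on the saturation of tanh units, which a linear model cannot describe. Other analyses concern rules that do feed back the error. They include a descent criterion that assumes constant update directions [2], convergence of FA in wide two-layer networks [5] and in deep linear networks [6], a conservation law for FA [7], and a reduced model of early saturation under DFA [8]. We know of no proof of convergence or alignment for DRTP with nonlinear hidden layers and several classes.

We give such a proof, with three main outcomes. First, we identify the obstruction that can keep a hidden unit from learning, which we call a *trap*. Second, on separable data without traps, we determine the limits of the activations, of the normalized weights above the first layer and of the rescaled error. Third, we compute the limiting angle with BP.

## 2. Results

### 2.1. Each hidden unit faces a binary problem set by the signs of its random weights

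Consider a network with $K\ge2$ layers, hidden widths $n_1,\dots,n_{K-1}$ and $C\ge2$ outputs. Biases are included by writing $\bar y=(y,1)$ and $\bar W_k=[W_k,b_k]$. With $y_0=x$,
$$z_k=\bar W_k\bar y_{k-1},\qquad y_k=\tanh(z_k)\quad(k<K).$$
The output $y_K$ is the sigmoid or the softmax of $z_K$, and the loss $J$ is the matching cross-entropy divided by $C$. The target of class $c$ is the one-hot vector $y^*=\mathbf 1_c$, and the error is $e=y^*-y_K$. We write $\mathbf 1$ for the all-ones vector and $D_k=\operatorname{diag}(\tanh'(z_k))$.

The fixed matrices $B_k\in\mathbb R^{C\times n_k}$ have no zero entry. Oriented as descent directions, the *loss gradients* $\delta y_k$ and the *modulatory signals* $\delta z_k$ of the two algorithms are
$$\delta y_k^{\rm DRTP}=B_k^Ty^*,\qquad \delta y_k^{\rm BP}=W_{k+1}^TD_{k+1}\cdots W_{K-1}^TD_{K-1}W_K^Te,\qquad \delta z_k=D_k\,\delta y_k .$$
Following Algorithm 1 of [3], each presented example triggers the updates
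$$\bar W_k\leftarrow\bar W_k+\eta\,\delta z_k^{\rm DRTP}\,\bar y_{k-1}^T\quad(k<K),\qquad \bar W_K\leftarrow\bar W_K+\frac\eta C\,e\,\bar y_{K-1}^T .$$
The training set $(x_i,c_i)_{i\le N}$ has $N_c\ge1$ examples of class $c$. Each epoch $t=1,2,\dots$ presents every example once, in an arbitrary order.

Let $S_k=\operatorname{sign}(B_k^T)$. We call its column $s_{k,c}$ the *code* of class $c$, and its row $\sigma_j\in\{\pm1\}^C$ the *pattern* of unit $j$. An example of class $c$ pushes the output of unit $j$ toward $\sigma_{jc}$. However, a unit that saturates with the wrong sign on an example almost stops responding to it. The following definition describes how this can persist.

**Definition.** A finite family of vectors $(p_i)$ is *separable* if some $v$ has $v\cdot p_i>0$ for all $i$. A *trap* is a vector $v=\sum_i\lambda_ip_i$, with all $\lambda_i\ge0$, such that

- $|v\cdot p_i|\ge1$ for all $i$, with equality whenever $\lambda_i>0$;
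- $v\cdot p_i\le-1$ for at least one $i$.

The trap is *strict* if no $i$ has $v\cdot p_i=-1$. The training set is *admissible* if, for the pattern $\sigma$ of each first-layer unit, the family $p_i=\sigma_{c_i}\bar x_i$ is separable and has no trap.

A strict trap is thus a maximum-margin separator of part of the data that places all other examples beyond the opposite margin.

**Proposition 1.**

*(a) Suppose that the examples can be split into $m$ groups, each contained in one class, and that for some $\nu\ge0$ and $\alpha>4m\zeta\ge0$,*
$$\bar x_i\cdot\bar x_j\ge\nu+\alpha\ \text{ within groups (including } i=j),\qquad|\bar x_i\cdot\bar x_j-\nu|\le\zeta\ \text{ across groups}.$$
*Then the training set is admissible for every $B_1$.*

*(b) Suppose that the family of a first-layer unit has a strict trap. Then, for every $\eta>0$, there is a nonempty open set of initial weights from which this unit outputs the wrong sign on some example forever.*

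Part (a) covers clustered data with any number of examples, any class imbalance and an arbitrarily large common component $\nu$. With one group per example, it also covers, with high probability, $N$ standard Gaussian inputs with *arbitrary labels* in dimension at least a constant times $N^2\log N$. In that case $\nu=1$, $\alpha$ is half the dimension, and $\zeta=O(\sqrt{\alpha\log N})$.

Part (b) shows that separability alone is not enough. For the scalar inputs $x_1=1$ and $x_2=2$ with signs $+$ and $-$, the vector $\bar x_1/2$ is a strict trap.

### 2.2. DRTP drives every hidden layer to a binary class code and the loss to zero

We need the codes to be nearly orthogonal. For a vector $\omega\in\mathbb R^{n_k}$ with positive entries, the matrix
$$\Gamma_k(\omega)=\frac{S_k^T\operatorname{diag}(\omega)S_k}{\sum_j\omega_j}$$
has unit diagonal. Let $\operatorname{coh}_k(\omega)$ be its largest off-diagonal entry in absolute value, and set
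$$\mu_0=\max_{k<K}\big(\operatorname{coh}_k(\mathbf 1)+1/n_k\big).$$
Let $\bar S_k$ be the matrix with columns $\bar s_{k,c}$, let $G_k=\bar S_k^T\bar S_k$, and let $\bar S_k^+=G_k^{-1}\bar S_k^T$ be the pseudo-inverse. Finally, let
$$Z=I-\tfrac1C\mathbf 1\mathbf 1^T\ \ \text{(softmax)},\qquad Z=2I-\mathbf 1\mathbf 1^T\ \ \text{(sigmoid)}.$$

**Theorem 1 (convergence).** *Let the training set be admissible and $\mu_0\le1/(8C)$. There is $\eta_0>0$, depending only on the training set and the $B_k$, such that the following holds for all $0<\eta\le\eta_0$, all initial weights and all orders of presentation.*

*(a) On every training example of class $c$, $\ y_k=s_{k,c}+O(1/t)$ for all $k<K$.*

*(b) The weights satisfy*
$$\frac{\bar W_k}{\log t}\to\frac12S_k\bar S_{k-1}^+\quad(2\le k<K),\qquad\frac{\bar W_K}{\log t}\to Z\bar S_{K-1}^+ .$$

*(c) On every training example of class $c$, $\ J=\Theta(1/t)$ and $t\,e\to\frac{C}{\eta N_c}ZG_{K-1}^{-1}y^*$.*

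For (a) to hold from every initialization, separability is plainly necessary. By Proposition 1(b), so is the absence of strict traps. Admissibility exceeds these necessary conditions only in excluding non-strict traps as well.

### 2.3. The angle between the DRTP and BP signals has an explicit limit below 90°

The angle also involves the magnitudes of the random weights. Let $\mu$ be the maximum of $\mu_0$ and of all $\operatorname{coh}_k(|B_k^T\mathbf 1_c|^{\pm1})$, where absolute values and powers are taken entrywise. For $\pm1$ matrices, $\mu=\mu_0$. Define
$$\rho_{k,c}=\frac{\|B_k^T\mathbf 1_c\|_1}{\sqrt{n_k}\,\|B_k^T\mathbf 1_c\|_2},\qquad
\kappa_C=\begin{cases}\sqrt{1-1/C}&\text{(softmax)},\\[1mm] \dfrac{C}{\sqrt{C^2+(C-1)(C-4)^2}}&\text{(sigmoid)}.\end{cases}$$

**Theorem 2 (alignment).** *There is an absolute constant $\epsilon_0>0$ with the following property. In the setting of Theorem 1, suppose that $KC^{3/2}\mu\le\epsilon_0$, and consider any training example, of class $c$.*

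*(a) In every hidden layer, the angle between $\delta y_k^{\rm DRTP}$ and $\delta y_k^{\rm BP}$ converges to a limit $\theta_{k,c}<90°$. This limit is determined by $k$, $c$, the random matrices and the type of output layer, and*
$$\cos\theta_{k,c}=\rho_{k,c}\big(\kappa_C+O(KC\mu)\big).$$

*(b) In every hidden layer $k\ge2$, the angle between $\delta z_k^{\rm DRTP}$ and $\delta z_k^{\rm BP}$ also converges to a limit below 90°. For $\pm1$ matrices, its cosine is $\kappa_C+O(KC\mu)$.*

*(c) Suppose that the output is softmax and $KC^{5/2}\mu\le\epsilon_0$. Then, for all large $t$, $\delta z_k^{\rm DRTP}$ and $\delta z_k^{\rm BP}$ have the same sign at every unit whose pattern is not $\pm\mathbf 1$. This holds in every hidden layer, including the first.*

*The constants in $O(KC\mu)$ are absolute. The conclusions also hold for unseen inputs, labeled $c$, in a neighborhood of the convex hull of the examples of class $c$.*

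The units excluded in (c) end up with the same output on all classes. Random matrices satisfy the hypotheses at widths that do not depend on the number of examples.

**Corollary.** *Let the entries of the $B_k$ be independent, symmetric and almost surely nonzero. Let $n=\min_kn_k$, $\delta\in(0,1)$ and $L=\log(KC^2/\delta)$.*

- *If $n\ge512\,C^2L$, then $\mu_0\le1/(8C)$ with probability at least $1-\delta$.*
- *For $\pm1$ entries, the condition on $\mu$ in Theorem 2 holds with probability at least $1-\delta$ once $n$ exceeds an absolute constant times $K^2C^3L$. For part (c), replace this by $K^2C^5L$.*
- *For uniform or Gaussian matrices, both conditions on $\mu$ hold with probability tending to one as $n\to\infty$, with $K$ and $C$ fixed.*

For $C=10$ and widths tending to infinity, Theorem 2(a) gives the following angles in every hidden layer.

| Entries of $B_k$ | Limit of $\rho_{k,c}$ | Softmax | Sigmoid |
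|---|---|---|---|
| $\pm1$ | $1$ | 18° | 61° |
| Uniform | $\sqrt3/2$ | 35° | 65° |

### 2.4. One class gives immediate alignment, while several classes impose restrictions

Theorem 2 concerns large times. With a single class, alignment holds as soon as the updates have reached the output weights.

**Proposition 2.** *Replace tanh by any differentiable activations with $f_k(0)=0$ and $f_k'>0$, with or without biases. Start from zero weights and train, with any $\eta>0$, on examples of one class whose inner products $x_i\cdot x_j$ are all positive. After $K$ or more updates, $\delta z_k^{\rm DRTP}$ and $\delta z_k^{\rm BP}$ have the same nonzero sign at every hidden unit and on every training example.*

Linear activations and one example give back the alignment result of [3]. In that bias-free setting, $W_K$ is zero until update $K$, so no earlier angle is defined.

With several classes, a transient cannot be avoided. Take symmetric random matrices, independent of the initialization and of the order. When class $c$ is first presented, the weights do not depend on $B_k^T\mathbf 1_c$. Changing the sign of this vector changes the sign of its inner product with the BP signal, so alignment fails at that step with probability at least $1/2$.

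The restriction to $k\ge2$ in Theorem 2(b) cannot be dropped either.

**Proposition 3.** *Let $K=2$ and $C=10$, with sigmoid outputs, a uniformly random $\pm1$ matrix $B_1$, and one input $x_c=(\mathbf 1_c,1)\in\mathbb R^{11}$ per class. With probability tending to one as $n_1\to\infty$, Theorems 1 and 2 apply, yet on every example the angle between $\delta z_1^{\rm DRTP}$ and $\delta z_1^{\rm BP}$ converges to a limit above 90°.*

## 3. Discussion

In the linear analysis of [3], alignment comes from rank-one weights. Here it comes from saturation. Each layer learns to map the codes of the previous layer to its own, and the transposed weights then carry the error back through the same codes.

On admissible data, Theorem 1(a) proves the drift of activations toward $\pm1$ that was observed in [3]. It is a layerwise form of the within-class collapse described in [9]. Theorem 1(b) is a nonlinear counterpart of the strong weight alignment of [4], with the signs of the random matrices in place of their values. Theorem 2 also separates two output layers that the earlier result treats alike: as $C$ grows, $\kappa_C$ tends to one for softmax and decays as $C^{-1/2}$ for sigmoids.

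Several limitations remain. We give no bound on the length of the transient. The theorems concern a small constant learning rate, whereas the image experiments of [3] use Adam. We do not claim that MNIST or CIFAR-10 is admissible. Finally, for uniform or Gaussian matrices, entries close to zero prevent us from obtaining a polynomial width in Theorem 2, although Theorem 1 is unaffected.

## 4. Materials and Methods

**Conventions.** All results are analytical. A statement about epoch $t$ applies to the weights at any moment of that epoch, and $w(t)$ denotes weights at its start. Constants in estimates as $t\to\infty$ may depend on all fixed quantities, including $\eta$ and the initialization. Norms are Euclidean or operator norms unless indicated otherwise.

**Origin of the techniques.** Logarithmic growth toward a maximum-margin direction is known for linear classifiers with fixed inputs, from Soudry et al. [10] and, for online updates, Nacson et al. [11]. Lemma S1 adapts their descent argument and uses a logarithmically scaled comparison vector as in Ji and Telgarsky [12]. The residual estimate in Proposition 1(b) follows the method of [10]. Convergence to the separator of a subset of the data was described for a ReLU model by Xu et al. [13]. Lemma S3 uses the classical Lyapunov function for Lotka–Volterra systems [14]. Our inputs change during training and our units saturate on both sides, so we prove each statement in the form needed.

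## Supplementary Note 1. Dynamics of one unit with converging inputs

One recursion describes both a hidden unit and the output layer. Let $w$ lie in a Euclidean space. To each example $i$, attach finitely many vectors $p_a$ ($a\in A_i$, with the $A_i$ disjoint) and a smooth function $\ell_i\ge0$ of $U=(U_a)_{a\in A_i}$. Assume that, for some $M$, the functions $\pi_a=-\partial\ell_i/\partial U_a$ satisfy
$$0<\pi_a\le M\min(1,e^{-U_a}),\qquad\log\pi_a\text{ is $M$-Lipschitz}.\tag{1}$$
When example $i$ is presented in epoch $t$, the update is
$$w\leftarrow w+\eta\sum_{a\in A_i}\pi_a(U)\,p_a^t,\qquad U_a=w\cdot p_a^t,\qquad p_a^t=p_a+O(1/t).\tag{2}$$
Let $\mathcal L(w)=\sum_i\ell_i\big((w\cdot p_a)_{a\in A_i}\big)$. Let $q_a(t)$ be the value of $\pi_a$ at $(w(t)\cdot p_b)_{b\in A_i}$, and let $q=\sum_aq_a$. Thus $-\nabla\mathcal L(w(t))=\sum_aq_ap_a$.

**Lemma S1.** *Suppose that $(p_a)$ is separable. There is $\eta_0>0$, depending only on $(p_a)$ and $M$, such that for $\eta\le\eta_0$ and any initialization:*

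*(a) $\|w(t)\|=O(\log t)$;*

*(b) $w$ moves by $O(q(t))$ during epoch $t$, and*
$$w(t+1)-w(t)=\eta\sum_aq_ap_a+O\Big(q^2+q\,\frac{\log t}t\Big);$$

*(c) for some $\gamma>0$ and all large $t$, $\ \mathcal L(w(t))-\mathcal L(w(t+1))\ge\frac12\eta\gamma^2q(t)^2$. In particular, $q(t)\to0$.*

*Proof.* (a) Choose $v$ with $v\cdot p_a\ge2$ for all $a$, so that $v\cdot p_a^t\ge1$ from some epoch $t_0$ on. Since the $\pi_a$ are bounded, a single step $\Delta w$ satisfies $\|\Delta w\|^2\le2\eta M'\sum_a\pi_a$ for a constant $M'$. For $r\ge0$ and $t\ge t_0$, this step increases $\|w-rv\|^2$ by at most
$$2\eta\sum_{a\in A_i}\pi_a\,(U_a-r+M')\le2\eta|A_i|\,Me^{M'-r},$$
by (1) and the bound $se^{-s}\le1$. Take $r=\log T$ and sum over the at most $NT$ steps between epochs $t_0$ and $T$. This gives $\|w(T)-rv\|^2\le\|w(t_0)-rv\|^2+O(1)$, which proves (a).

(b) Below, $M_1,M_2,\dots$ depend only on $(p_a)$ and $M$, and $t$ is large. Within an epoch, $w$ moves by at most $M_1\eta$. By (a), the arguments $U_a$ in (2) therefore differ from $w(t)\cdot p_a$ by at most $M_2\eta+O(\log t/t)$. For small $\eta_0$, the Lipschitz bound in (1) gives $\pi_a\le2q_a$, so $w$ in fact moves by at most $M_3\eta q$.

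Repeating the argument with this better bound gives $|\pi_a/q_a-1|\le M_4\eta q+O(\log t/t)$. Hence
$$w(t+1)-w(t)=-\eta\nabla\mathcal L(w(t))+\eta q\,\xi,\qquad\|\xi\|\le M_5\eta q+O(\log t/t).$$

(c) With $\gamma=2/\|v\|$, we have $\|\nabla\mathcal L\|\ge\gamma q$. Since $q$ is bounded, $\|\xi\|\le\gamma/4$ for small $\eta_0$ and large $t$. By (1), the Hessian of $\mathcal L$ is bounded. Taylor's formula then shows that $\mathcal L$ decreases by at least
$$\tfrac34\eta\|\nabla\mathcal L\|^2-M_6\eta^2q^2\ge\tfrac12\eta\gamma^2q^2$$
for small $\eta_0$. As $\mathcal L\ge0$, the series $\sum_tq(t)^2$ converges. ∎

A *tanh unit* is the case of one vector $p_i$ per example, with $\ell_i(U)=\beta_i(1-\tanh U)$ and $\beta_i>0$. It satisfies (1), because
$$e^{-2|u|}\le\tanh'u\le4e^{-2|u|},\qquad|(\log\tanh')'|\le2.\tag{3}$$

**Lemma S2.** *Consider a tanh unit whose family $(p_i)$ is separable and has no trap, and let $\eta\le\eta_0$. Then $u_i(t):=w(t)\cdot p_i\ge\frac12\log t-O(1)$ for all $i$.*

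*Proof. Step 1: the signs settle.* Since $q\to0$, every $|u_i|$ tends to infinity while its increments tend to zero. Thus $u_i$ eventually has a constant sign $\chi_i$.

*Step 2: $q=O(1/t)$.* The limit of $\mathcal L(w(t))$ is $\mathcal L_\infty=\sum_i\beta_i(1-\chi_i)$. For large $t$,
$$\mathcal L(w(t))-\mathcal L_\infty\le\sum_i\beta_i(1-\tanh|u_i|)\le q(t).$$
By Lemma S1(c), the tail sum $Q(t)=\sum_{s\ge t}q(s)^2$ is therefore $O(q(t))$. It follows that
$$\frac1{Q(t+1)}-\frac1{Q(t)}\ge\frac{q(t)^2}{Q(t)^2}$$
is bounded below by a positive constant, so $Q(t)=O(1/t)$.

On the other hand, Lemma S1(b) and (3) give $q(t+1)/q(t)=1+O(q(t))$. The increments of $1/q$ are thus bounded by some $M'$, and
$$Q(t)\ge\sum_{s\ge0}\big(1/q(t)+M's\big)^{-2}\ge q(t)/M'.$$
Hence $q=O(1/t)$. By (3), $\chi_iu_i\ge\tau_t-O(1)$, where $\tau_t=\frac12\log t$. It remains to show that every $\chi_i$ equals $1$.

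*Step 3: a scaling limit.* For $\tau\in[\tau_t,\tau_{t+1})$, put
$$\lambda_i(\tau)=\frac{\eta\,q_i(t)}{\tau_{t+1}-\tau_t},\qquad\tilde w(\tau)=\int_0^\tau\sum_i\lambda_i(s)\,p_i\,ds .$$
By Step 2, the $\lambda_i$ are bounded and the errors in Lemma S1(b) are summable. Thus $\tilde w(\tau)=w(t)+O(1)$. For large $\tau$, Step 2 and (3) give
$$\chi_i\tilde w(\tau)\cdot p_i\ge\tau-O(1),\qquad\lambda_i(\tau)=O\big(e^{-2(\chi_i\tilde w(\tau)\cdot p_i-\tau)}\big).\tag{4}$$
The functions $s\mapsto\tilde w(ms)/m$ vanish at $0$ and are uniformly Lipschitz. Along a subsequence $m\to\infty$, they converge locally uniformly to a Lipschitz function $\Omega$, and the functions $\lambda_i(m\,\cdot)$ converge weak-* in $L^\infty$ to bounded functions $\Lambda_i\ge0$. We have $\Omega'=\sum_i\Lambda_ip_i$ almost everywhere.

By (4), $\chi_i\Omega(s)\cdot p_i\ge s$ for all $s$. Moreover, $\lambda_i(m\,\cdot)\to0$ locally uniformly on the open set where this inequality is strict, so $\Lambda_i=0$ almost everywhere on that set.

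*Step 4: a stationary direction.* Put $v(s)=\Omega(s)/s$, which is bounded. The following holds at almost every $s>0$. If $\Lambda_i(s)>0$, then the nonnegative function $\chi_i\Omega(s)\cdot p_i-s$ vanishes at $s$, and so does its derivative. Therefore $(\Omega'-v)\cdot p_i=0$. Summing with weights $\Lambda_i$ gives $(\Omega'-v)\cdot\Omega'=0$, and consequently
$$\frac d{ds}\|v\|^2=\frac2s\,v\cdot(\Omega'-v)=-\frac2s\,\|\Omega'-v\|^2 .$$
Since $\int_1^\infty ds/s=\infty$, there is a sequence of such points $s$ along which $\Omega'-v\to0$. Along a further subsequence, $v(s)\to v^*$ and $\Lambda_i(s)\to\lambda_i^*\ge0$.

Then $v^*=\sum_i\lambda_i^*p_i$ and $\chi_iv^*\cdot p_i\ge1$, with equality when $\lambda_i^*>0$. If some $\chi_i$ were $-1$, the vector $v^*$ would be a trap. ∎

**Lemma S3.** *Let $H$ be symmetric positive definite, with $\lambda=H^{-1}\mathbf 1$ entrywise positive. Let $r_a(t)=\gamma_ae^{-U_a(t)}$ with constants $\gamma_a>0$. If $r(t)\to0$ and $U(t+1)-U(t)=Hr+o(\|r\|)$, then $t\,r(t)\to\lambda$.*

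*Proof.* Put $X(t)=t\,r(t)$ and $d_a=\log X_a(t+1)-\log X_a(t)$. Since $H\lambda=\mathbf 1$,
$$d=-\frac1tH(X-\lambda)+o\Big(\frac{1+\|X\|}t\Big).$$
In particular, $d=O(1/t+\|r\|)\to0$. The function
$$V(X)=\sum_a\big(X_a-\lambda_a-\lambda_a\log(X_a/\lambda_a)\big)$$
is nonnegative, vanishes only at $\lambda$ and has compact sublevel sets. Its increment is
$$(X-\lambda)\cdot d+O(\|X\|\|d\|^2)=-\frac1t(X-\lambda)^TH(X-\lambda)+o\Big(\frac{(1+\|X\|)^2}t\Big).$$
Fix $\epsilon>0$. On $\{V\ge\epsilon\}$, the ratio $\|X-\lambda\|/(1+\|X\|)$ is bounded away from zero, so for large $t$ the function $V$ decreases by at least a constant times $1/t$. On $\{V<\epsilon\}$, its increment is $O(1/t)$. As $\sum1/t=\infty$, we get $\limsup V\le\epsilon$. ∎

## Supplementary Note 2. Detailed proof of convergence (Theorem 1)

***Gram matrices.*** The entries of $F=G_k/n_k-I$ are at most $\mu_0$ in absolute value, and $C\mu_0\le1/8$. Hence $G_k$ is positive definite, and the absolute column sums of $(I+F)^{-1}$ are at most $8/7$. Writing $E_k=-F(I+F)^{-1}$, we obtain
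$$n_kG_k^{-1}=I+E_k,\qquad|(E_k)_{cd}|\le2\mu_0\le\frac1{4C}.\tag{5}$$

***Activations.*** We prove (a) by induction on $k$. Let $w$ be row $j$ of $\bar W_k$, and write $\beta_{jc}=|(B_k)_{cj}|$. Since $\tanh'$ is even, $w$ follows (2) as a tanh unit, with $\beta_i=\beta_{jc_i}$ and $p_i^t=\sigma_{jc_i}\bar y_{k-1}(x_i)$.

For $k=1$, these vectors are constant, and admissibility says that they are separable and have no trap. For $k\ge2$, the induction hypothesis gives $p_i^t=\sigma_{jc_i}\bar s_{k-1,c_i}+O(1/t)$. The limiting family is separable and has no trap by Proposition 1(a), applied with $m=C$, $\nu=1$, $\alpha=n_{k-1}$ and $\zeta=n_{k-1}\mu_0$.

Lemmas S1 and S2 therefore apply. At any moment of epoch $t$,
$$\sigma_{jc_i}z_{kj}(x_i)=w(t)\cdot p_i+O(\log t/t)\ge\tfrac12\log t-O(1),$$
which proves (a). The threshold on $\eta$ for each unit depends only on the limiting vectors and the $\beta_i$. We take $\eta_0$ to be the minimum of these thresholds and of the one for the output layer below.

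***Hidden weights.*** Let $2\le k<K$. There are now only $C$ distinct vectors $p_c=\sigma_{jc}\bar s_{k-1,c}$, with Gram matrix $H=\operatorname{diag}(\sigma_j)G_{k-1}\operatorname{diag}(\sigma_j)$. By (5), the entries of $H^{-1}\mathbf 1$ are
$$\lambda_{jc}=\sigma_{jc}\,(G_{k-1}^{-1}\sigma_j)_c,\qquad|n_{k-1}\lambda_{jc}-1|\le2C\mu_0\le\tfrac14,\tag{6}$$
so they are positive.

Set $U_c=2w\cdot p_c$ and $r_c=8\eta N_c\beta_{jc}e^{-U_c}$. Since $\tanh'u\sim4e^{-2u}$ as $u\to\infty$, Lemma S1(b) gives $U(t+1)-U(t)=Hr+o(\|r\|)$. Lemma S3 yields $t\,r_c\to\lambda_{jc}$. Consequently,
$$w(t+1)-w(t)=\frac1{2t}\sum_c\lambda_{jc}p_c+o(1/t)=\frac1{2t}\bar S_{k-1}G_{k-1}^{-1}\sigma_j+o(1/t).$$
Summing over $t$ proves (b) for $k<K$. We also obtain, on every example of class $c$,
$$tD_k\to\frac{\Delta_k}{2\eta N_c},\qquad\Delta_k=\operatorname{diag}_j(\lambda_{jc}/\beta_{jc}).\tag{7}$$

***Output layer.*** For softmax, let $m_{cd}=\mathbf 1_c-\mathbf 1_d$ for $d\ne c$. For sigmoids, let $m_{cc}=\mathbf 1_c$ and $m_{cd}=-\mathbf 1_d$ for $d\ne c$. In terms of $U_{cd}=m_{cd}\cdot z_K$, the loss on class $c$ is, respectively,
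$$J=\frac1C\log\Big(1+\sum_{d\ne c}e^{-U_{cd}}\Big)\qquad\text{or}\qquad J=\frac1C\sum_d\log\big(1+e^{-U_{cd}}\big).$$
In both cases, $\pi_{cd}=-\partial J/\partial U_{cd}$ satisfies (1), and $e=C\sum_d\pi_{cd}m_{cd}$.

By (a), $w=\bar W_K$ follows (2) for the Frobenius inner product, with limiting vectors $p_{cd}=m_{cd}\,\bar s_{K-1,c}^T$. These are linearly independent because $G_{K-1}$ is invertible, and hence they are separable. By Lemma S1, all $\pi_{cd}$ tend to zero. In both cases this forces all $U_{cd}\to\infty$, so that $\pi_{cd}\sim e^{-U_{cd}}/C$.

The actual $U_{cd}$ differ from $w(t)\cdot p_{cd}$ by $o(1)$, and we now use the latter. With $r_{cd}=\eta N_ce^{-U_{cd}}/C$, Lemma S1(b) gives the recursion of Lemma S3, where $H$ is the Gram matrix of the $p_{cd}$.

To find $H^{-1}\mathbf 1$, put $A=ZG_{K-1}^{-1}$ and expand $A\mathbf 1_c=\sum_d\lambda_{cd}m_{cd}$. For softmax, this is possible because the columns of $A$ sum to zero. Then $\sum_{c,d}\lambda_{cd}p_{cd}=A\bar S_{K-1}^T$, whose inner product with $p_{cd}$ is $m_{cd}\cdot Z\mathbf 1_c=1$. Thus $H\lambda=\mathbf 1$.

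Since $n_{K-1}A=Z+ZE_{K-1}$, the bound (5) gives
$$n_{K-1}\lambda_{cd}\ge\tfrac1C-4\mu_0>0\ \ \text{(softmax)},\qquad n_{K-1}\lambda_{cd}\ge1-2C\mu_0>0\ \ \text{(sigmoid)}.$$
Lemma S3 now yields $t\,r_{cd}\to\lambda_{cd}$, which proves (c). It also shows that the increment of $\bar W_K$ over epoch $t$ is $A\bar S_{K-1}^T/t+o(1/t)$, which completes (b). ∎

## Supplementary Note 3. Detailed proof of alignment (Theorem 2)

***Limit of the BP signal.*** Fix an example of class $c$. Dropping the bias columns in Theorem 1(b) gives
$$\frac{W_k^T}{\log t}\to\frac12S_{k-1}G_{k-1}^{-1}S_k^T\quad(2\le k<K),\qquad\frac{W_K^T}{\log t}\to S_{K-1}G_{K-1}^{-1}Z .$$
Together with Theorem 1(c) and (7), this shows that $(t/\log t)^{K-k}\,\delta y_k^{\rm BP}$ converges to a positive multiple of $S_ka_k$, where
$$a_{K-1}=G_{K-1}^{-1}Z^2G_{K-1}^{-1}\mathbf 1_c,\qquad a_{k-1}=G_{k-1}^{-1}S_k^T\Delta_kS_k\,a_k.\tag{8}$$
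These vectors depend only on $c$, $Z$ and the random matrices.

***Direction of $a_k$.*** Put $\epsilon=C\mu$ and $a^*=Z^2\mathbf 1_c$. All constants in terms $O(\epsilon)$ below are absolute. Direct computation gives
$$a^*=\mathbf 1_c-\tfrac1C\mathbf 1\ \ \text{(softmax)},\qquad a^*=4\cdot\mathbf 1_c+(C-4)\mathbf 1\ \ \text{(sigmoid)}.$$
In both cases, $a_c^*/\|a^*\|=\kappa_C\ge C^{-1/2}$. For sigmoids, the inequality follows from $\|a^*\|^2=C^3-8(C-1)(C-2)$.

All columns of $Z^2$ have norm $\|a^*\|$. By (5), both $\|E_{K-1}\mathbf 1_c\|_1$ and $\|E_{K-1}\|$ are at most $2\epsilon$. Hence $n_{K-1}^2a_{K-1}$ differs from $a^*$ by $O(\epsilon)\|a^*\|$.

Next, let $\omega_j$ be $1$, $\beta_{jc}$ or $1/\beta_{jc}$. By the definition of $\mu$, we have $\|\Gamma_k(\omega)-I\|\le\epsilon$. Multiplying each $\omega_j$ by a factor $1+O(\epsilon)$ multiplies the quadratic form $a\mapsto\sum_j\omega_j(\sigma_j\cdot a)^2$ by a factor $1+O(\epsilon)$. Therefore, in operator norm,
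$$\frac{S_k^T\operatorname{diag}_j\big(\omega_j(1+O(\epsilon))\big)S_k}{\sum_j\omega_j}=I+O(\epsilon).\tag{9}$$
By (5), (6) and (9), each step of the recursion (8) applies a positive multiple of a matrix $I+O(\epsilon)$. The hypothesis gives $K\epsilon\le\epsilon_0C^{-1/2}\le\epsilon_0\kappa_C$. For small $\epsilon_0$, every $a_k$ is thus nonzero, and
$$\hat a_k:=\frac{a_k}{\|a_k\|}=\frac{a^*}{\|a^*\|}+O(K\epsilon).\tag{10}$$

***Alignment.*** (a) Entry $j$ of $\delta y_k^{\rm DRTP}$ is $\beta_{jc}\sigma_{jc}$. With $\beta=(\beta_{jc})_j$, the limiting cosine is exactly
$$\cos\theta_{k,c}=\rho_{k,c}\,\frac{\mathbf 1_c^T\Gamma_k(\beta)\,\hat a_k}{\sqrt{\hat a_k^T\Gamma_k(\mathbf 1)\,\hat a_k}} .$$
By (9) and (10), this equals $\rho_{k,c}(\kappa_C+O(K\epsilon))$, which is positive for small $\epsilon_0$.

(b) For $k\ge2$, (7) shows that the two modulatory signals converge in direction to $(\lambda_{jc}\sigma_{jc})_j$ and $\Delta_kS_k\hat a_k$. The inner product of these vectors is
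$$\mathbf 1_c^TS_k^T\operatorname{diag}_j(\lambda_{jc}^2/\beta_{jc})\,S_k\hat a_k.\tag{11}$$
By (6), (9) and (10), it is a positive multiple of $\kappa_C+O(K\epsilon)>0$. For $\pm1$ matrices, $\rho_{k,c}=1$ and $n_{k-1}\Delta_k=I+O(\epsilon)$, so the cosine differs from that in (a) by $O(\epsilon)$.

(c) For softmax and $\sigma_j\ne\pm\mathbf 1$,
$$\sigma_{jc}\,\sigma_j\cdot a^*=1-\frac1C\sum_d\sigma_{jc}\sigma_{jd}\ge\frac2C .$$
Since $\|a^*\|\le1$ and $\|\sigma_j\|=\sqrt C$, (10) gives $\sigma_{jc}(S_k\hat a_k)_j\ge2/C-O(\sqrt C\,K\epsilon)$. This is positive when $KC^{5/2}\mu\le\epsilon_0$. Entry $j$ of $\delta y_k^{\rm BP}$ thus eventually has sign $\sigma_{jc}$, and multiplication by $D_k$ preserves signs.

***Unseen inputs.*** Let $x$ lie within distance $r$ of the convex hull of the examples of class $c$. By Lemmas S1(a) and S2, the signed first-layer pre-activations at $x$ are at least $\frac12\log t-O(1)-r\,O(\log t)$. For small $r$ and large $t$, this exceeds $\frac14\log t$, so $y_1(x)=s_{1,c}+O(t^{-1/2})$.

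All weights are $O(\log t)$ and tanh is Lipschitz. Hence $z_k(x)-z_k(x_i)\to0$ for every $k\ge2$ and every example $x_i$ of class $c$. Since $\log\tanh'$ and $\log\pi_{cd}$ are Lipschitz, (7) and Theorem 1(c) hold at $x$, and the argument above applies unchanged. ∎

***Proof of the Corollary.*** Conditionally on the magnitudes, for $d\ne d'$, the products $\sigma_{jd}\sigma_{jd'}$ are independent uniform signs. Let $\omega$ depend only on the magnitudes. By Hoeffding's inequality, a given off-diagonal entry of $\Gamma_k(\omega)$ exceeds $\sqrt{2L}\,\|\omega\|_2/\|\omega\|_1$ in absolute value with probability at most $2e^{-L}$.

Taking $\omega=\mathbf 1$ and a union bound gives $\mu_0\le\sqrt{2L/n}+1/n$ with probability at least $1-\delta$. This proves the first two claims.

For the third, it suffices to show that $\|\omega\|_2/\|\omega\|_1\to0$ in probability, and we may rescale the entries to unit variance. For $\omega_j=\beta_{jc}$, this follows from the law of large numbers. For $\omega_j=1/\beta_{jc}$, the ratio $\max_j\omega_j/n_k$ is bounded in probability, because the entries have a bounded density. Meanwhile $\|\omega\|_1/n_k\to\infty$, because $\mathbb E\,\omega_j=\infty$. Therefore $\|\omega\|_2^2/\|\omega\|_1^2\le\max_j\omega_j/\|\omega\|_1\to0$. ∎

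## Supplementary Note 4. Proofs of the propositions

***Proof of Proposition 1(a).*** Write $p_i=\chi_i\bar x_i$, with signs $\chi_i$ that are constant on groups. Let $v=\sum_i\lambda_ip_i$ with $\lambda_i\ge0$ and $\Lambda=\sum_i\lambda_i>0$. Reversing all signs leaves the numbers $v\cdot p_i$ unchanged, so we may assume $\sum_i\chi_i\lambda_i\ge0$. Put $h=\nu\sum_i\chi_i\lambda_i\ge0$. If the group of example $i$ has total weight $\Lambda_{(i)}$, then
$$v\cdot p_i\ge\chi_ih+\alpha\Lambda_{(i)}-\zeta\Lambda\ge-(h+\zeta\Lambda).$$
The groups with sign $+1$ carry weight at least $\Lambda/2$, so one of them carries at least $\Lambda/(2m)$. Choose $j$ in this group with $\lambda_j>0$. Since $\alpha>4m\zeta$, the first inequality gives $v\cdot p_j>h+\zeta\Lambda\ge0$.

In particular $v\ne0$. The convex hull of the $p_i$ thus avoids the origin, and the family is separable. If $v$ were a trap, we would have $v\cdot p_j=1$, and hence $v\cdot p_i>-1$ for all $i$, a contradiction. ∎

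***Proof of Proposition 1(b).*** Let $v=\sum_i\lambda_ip_i$ be a strict trap, let $P=\{i:v\cdot p_i\ge1\}$, and let $R=\max_i\|p_i\|$. Choose $\delta\in(0,1/4]$ with $v\cdot p_i\le-1-2\delta$ for all $i\notin P$. Note that $\lambda_i=0$ for these $i$.

Number the epochs from a large $t_0$. With the notation of Note 1, put $h(t)=w(t)-\tau_tv$, and initialize anywhere in the open ball $\|h(t_0)\|<1$. We show by induction that
$$\|h(t)\|\le\delta\tau_t/R.\tag{12}$$
The constants below do not depend on $t_0$ or on the point chosen in the ball.

Under (12), we have $u_i\ge(1-\delta)\tau_t$ on $P$ and $u_i\le-(1+\delta)\tau_t$ off $P$. By (3), $q_i=O(t^{-3/4})$ on $P$ and $q_i=O(t^{-1-\delta})$ off $P$. By induction over the $N$ steps of the epoch, $w$ moves by $O(t^{-3/4})$, and the derivatives change by factors $1+O(t^{-3/4})$. Hence
$$h(t+1)-h(t)=\sum_{i\in P}\Big(\eta q_i-\frac{\lambda_i}{2t}\Big)p_i+O(t^{-1-\delta}).$$
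With $r_i=h(t)\cdot p_i$, it follows that
$$\|h(t+1)\|^2-\|h(t)\|^2\le\frac2t\sum_{i\in P}\Big(\eta tq_i-\frac{\lambda_i}2\Big)r_i+O(t^{-1-\delta}\log t).$$
Each term of the sum is bounded above by a constant:

- If $r_i\ge0$, then $u_i\ge\tau_t+r_i$, and the term is at most $4\eta\beta_ir_ie^{-2r_i}$.
- If $r_i<0$ and $\lambda_i=0$, the term is negative.
- If $r_i<0$ and $\lambda_i>0$, then $u_i=\tau_t+r_i>0$, and the term is at most $(\lambda_i/2-\eta\beta_ie^{2|r_i|})\,|r_i|$.

Summing from $t_0$ gives $\|h(t+1)\|^2=O(\log t)$, which implies (12) at $t+1$ if $t_0$ is large enough. The examples outside $P$ therefore keep the wrong sign forever. ∎

***Proof of Proposition 2.*** Write $s_k$ for the code of the single class. At any training input $x$, the vector $z_1$ is a sum over past updates. Each term has the sign pattern $s_1$, because it is $\eta\,\delta z_1^{\rm DRTP}$ multiplied by a positive inner product of inputs. So $y_1$ has the strict sign pattern $s_1$ after one update.

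Let $2\le k<K$. Suppose that the entries of $y_{k-1}$ are always zero or signed as in $s_{k-1}$, and are nonzero after $k-1$ updates. Then the entries of every increment of $W_k$ are zero or signed as in $s_ks_{k-1}^T$, and they are nonzero from update $k$ on. Bias increments are signed as in $s_k$. The supposition thus passes to $y_k$.

All error vectors have the same strict sign pattern, so their pairwise inner products are positive. After $K$ updates, $W_K^Te$ is therefore a positive combination of past values of $y_{K-1}$, at least one of which has no zero entry. It has the strict sign pattern $s_{K-1}$. Each $W_k^TD_k$ maps vectors with strict sign pattern $s_k$ to vectors with strict sign pattern $s_{k-1}$. Both $\delta z_k^{\rm BP}$ and $\delta z_k^{\rm DRTP}$ thus have the sign pattern $s_k$. ∎

***Proof of Proposition 3.*** The augmented inputs have Gram matrix $G_0=I+2\cdot\mathbf 1\mathbf 1^T$. They are admissible by Proposition 1(a), with $\nu=2$, $\alpha=1$ and $\zeta=0$. The Corollary gives the conditions on $B_1$.

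We have $G_0^{-1}=I-\frac2{21}\mathbf 1\mathbf 1^T$. With $T_j=\sigma_{jc}\sum_d\sigma_{jd}\le10$, the formula for $\lambda_{jc}$ in (6) gives $\lambda_{jc}=1-2T_j/21>0$. The derivation of (7) uses only the invertibility of the Gram matrix and this positivity, so here it also applies to $k=1$.

By (11), the limiting cosine has the sign of
$$\frac1{n_1}\sum_j\Big(1-\frac{2T_j}{21}\Big)^2\sigma_{jc}\,\sigma_j\cdot(n_1^2a_1).$$
As $n_1\to\infty$, we have $n_1^2a_1\to4\cdot\mathbf 1_c+6\cdot\mathbf 1$ in probability. The $T_j$ are independent, and each is $1$ plus a sum of nine independent uniform signs. Their first three moments are therefore $1$, $10$ and $28$. By the law of large numbers, the expression converges in probability to
$$\mathbb E\Big[\Big(1-\frac{2T}{21}\Big)^2(4+6T)\Big]=10-\frac{256}{21}+\frac{832}{441}=-\frac{134}{441}<0 .$$
A union bound over the ten classes completes the proof. ∎

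## References

[1] T. P. Lillicrap, D. Cownden, D. B. Tweed and C. J. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

[2] A. Nøkland. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016. arXiv:1609.01596.

[3] C. Frenkel, M. Lefebvre and D. Bol. Learning without feedback: Fixed random learning signals allow for feedforward training of deep neural networks. *Frontiers in Neuroscience*, 2021. arXiv:1909.01311.

[4] M. Refinetti, S. d'Ascoli, R. Ohana and S. Goldt. Align, then memorise: the dynamics of learning with feedback alignment. *ICML*, 2021. arXiv:2011.12428.

[5] G. Song, R. Xu and J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. *NeurIPS*, 2021. arXiv:2106.06044.

[6] M. Girotti, I. Mitliagkas and G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

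[7] Z. Robertson and O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. *ICML*, 2024.

[8] V. Reddy, B. L. Sabatini and H. Safaai. Common-mode collapse and recovery in direct feedback alignment. arXiv:2609.31589, 2026.

[9] V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[10] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018. arXiv:1710.10345.

[11] M. S. Nacson, N. Srebro and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019. arXiv:1806.01796.

[12] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[13] T. Xu, Y. Zhou, K. Ji and Y. Liang. When will gradient methods converge to max-margin classifier under ReLU models? arXiv:1806.04339, 2018.

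[14] B. S. Goh. Global stability in many-species systems. *The American Naturalist*, 1977.
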